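# Recovering the Disturbances of a Linearized Power System from the Variances of its Nodal Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a lossless power network, linearized at a synchronous state and driven by independent Brownian disturbances, the asymptotic variances of the nodal frequencies depend linearly on the squared disturbance strengths. We ask whether this map can be inverted. For every connected graph with line weights $w_{i,j}$ and all positive inertias $m_i$ and damping coefficients $d_i$, we prove that its matrix, normalized by the single-machine variances, has its spectrum in $[1/(1+\kappa),1]$, where $\kappa=\max_{i,j}m_iw_{i,j}/(d_id_j)$. The bound is sharp and involves neither the size nor the degrees nor the topology of the network. Hence, if the system parameters are known, the variances determine the disturbance strengths stably. However, a single disturbance need not act at the node with the largest variance. For $n$ identical machines, the worst-case ratio of the largest variance to the variance at the source has the order $1+\min\{n^{1/2},\kappa^{1/4}\}$, which is attained by trees with identical lines. Its supremum over $\kappa$ is $\frac12\sqrt n+O(1)$.

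**Key words.** Power systems, asymptotic variance, Lyapunov equation, source location, Laplacian matrix

## 1. Introduction

The synchronous machines of a power system exchange power through transmission lines, so a random imbalance at one node makes the frequency fluctuate at every node. An operator observes these fluctuations, while the disturbances behind them are usually not measured. Here we study how much the sizes of the fluctuations reveal about the location and the strength of the disturbances.

The forward problem has received much attention. The $\mathcal H_2$ norm summarizes the fluctuations in one number, which can be minimized over the inertia [8]. Wang et al. [11] computed the variance matrix for a uniform disturbance-damping ratio and bounded it in general by the extreme values of that ratio. These bounds do not exclude that different disturbances produce the same nodal variances.

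In physics, the same model describes a harmonic network with a heat bath at each site. For a homogeneous crystal, Bonetto, Lebowitz and Lukkarinen [2] showed that the map from bath temperatures to kinetic temperatures is doubly stochastic and positive semi-definite. They estimated the top of its spectrum, whereas the inverse problem depends on the bottom. For identical machines and vanishing damping, this map tends to the Laplacian version of Godsil's average mixing matrix [5], and average mixing matrices can be singular [3]. For periodic forcing, resonance is known to produce large responses far from the source [10, 13], and sources are located from synchronized time series [4].

The starting point of this paper is the work of Wu et al. [12], who obtained explicit formulas for the variance matrix when the damping-inertia ratio is uniform. For complete graphs and star graphs with identical machines and lines, they concluded that a disturbance affects its own node most. In those graphs the source can thus be read off from the variances. We ask what remains of this in a general network.

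The contributions, which to our knowledge are new, are the following.

(i) For arbitrary positive inertia and damping, we prove a sharp bound on the condition number of the normalized map from squared disturbance strengths to frequency variances. The bound depends only on single lines and the machines at their ends.

(ii) For identical machines, we determine up to a constant factor how much larger the variance at an undisturbed node can be than the variance at the source. For unrestricted damping we also obtain the leading constant.

Section 2 collects preliminaries and Section 3 states the problem. The results are given in Section 4 and proved in Section 5. Section 6 contains closing remarks.

## 2. Preliminaries

### 2.1. Notations

The identity matrix, the vector of ones and the $i$-th unit vector are $\mathbf I$, $\mathbf 1$ and $\mathbf e_i$. The Euclidean norm and the induced matrix norm are written $\|\cdot\|$. For symmetric matrices, $\mathbf A\preceq\mathbf B$ means that $\mathbf B-\mathbf A$ is positive semi-definite. The condition number of a positive definite matrix is the ratio of its largest to its smallest eigenvalue.

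### 2.2. Graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph with $n$ nodes. Each line $\{i,j\}\in\mathcal E$ has a weight $w_{i,j}=w_{j,i}>0$, and $w_{i,j}=0$ for all other pairs. The Laplacian matrix $\mathbf L$ is the symmetric matrix with
$$\mathbf z^\top\mathbf L\mathbf z=\sum_{\{i,j\}\in\mathcal E}w_{i,j}(z_i-z_j)^2 .$$

**Definition 2.1.** The *broom graph* $\mathcal B(\Delta,\ell)$ consists of a path with nodes $0,1,\dots,\ell$ and $\Delta-1$ further nodes, called leaves, each joined only to node $0$.

It has $n=\Delta+\ell$ nodes, and arises from a star graph with root $0$ by extending one line into a path.

We use Cauchy's interlacing theorem [6]. If a symmetric matrix has eigenvalues $\mu_1\le\dots\le\mu_r$, then the eigenvalues of its compression to a hyperplane satisfy $\mu_k\le\mu_k'\le\mu_{k+1}$.

### 2.3. The Asymptotic Variance

Let $\mathbf A$ be Hurwitz and let $\mathbf v$ be a standard Brownian motion. The variance matrix of the solution of $\mathrm d\mathbf y=\mathbf A\mathbf y\,\mathrm dt+\mathbf B\,\mathrm d\mathbf v$ converges to the unique solution $\mathbf Q$ of
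$$\mathbf A\mathbf Q+\mathbf Q\mathbf A^\top+\mathbf B\mathbf B^\top=\mathbf 0 .$$
A scalar output with transfer function $\mathbf h(s)$ has the asymptotic variance $\frac1{2\pi}\int_{\mathbb R}\|\mathbf h(\mathrm i\xi)\|^2\,\mathrm d\xi$. See [7].

## 3. Problem Formulation

We use the model of [11, 12], the swing equations of a lossless network linearized at a synchronous state:
$$
\mathrm d\boldsymbol\delta=\boldsymbol\omega\,\mathrm dt,\qquad
\mathbf M\,\mathrm d\boldsymbol\omega=-(\mathbf L\boldsymbol\delta+\mathbf D\boldsymbol\omega)\,\mathrm dt+\widetilde{\mathbf B}\,\mathrm d\mathbf v. \tag{3.1}
$$
Here $\boldsymbol\delta$ and $\boldsymbol\omega$ are the deviations of the phase angles and the frequencies. The matrices $\mathbf M=\operatorname{diag}(m_i)$, $\mathbf D=\operatorname{diag}(d_i)$ and $\widetilde{\mathbf B}=\operatorname{diag}(b_i)$ contain the inertias, the damping coefficients and the disturbance strengths $b_i\ge0$. The components of $\mathbf v$ are independent standard Brownian motions. A line with capacity $K_{i,j}$ and synchronous phase difference $|\delta^*_{ij}|<\pi/2$ has the weight $w_{i,j}=K_{i,j}\cos\delta^*_{ij}$.

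**Assumption 3.1.** The graph is connected, $n\ge2$, and $m_i>0$, $d_i>0$ at every node.

This assumption holds throughout. The only mode of (3.1) that does not decay is the uniform shift of the angles, which is not visible in $\boldsymbol\omega$. So $\omega_i$ has an asymptotic variance $q_i$ [12, Theorem 3.6]. With $\mathbf q=\operatorname{col}(q_i)$ and $\mathbf x=\operatorname{col}(b_i^2)$,
$$
\mathbf q=\mathbf N\mathbf x,\qquad N_{i,j}=\frac1{2\pi}\int_{\mathbb R}|H_{i,j}(\mathrm i\xi)|^2\,\mathrm d\xi,\qquad \mathbf H(s)=(s\mathbf M+\mathbf D+s^{-1}\mathbf L)^{-1}. \tag{3.2}
$$
The matrix $\mathbf N$ is symmetric because $\mathbf H(s)$ is.

A single machine connected to an infinite bus has the frequency variance $b_i^2/s_i$, where $s_i=2m_id_i$. We therefore normalize $\mathbf N$ as
$$
\mathbf P=(p_{i,j})=\mathbf S^{1/2}\mathbf N\mathbf S^{1/2},\qquad \mathbf S=\operatorname{diag}(s_i).
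$$
We also define the dimensionless *coupling numbers*
$$
\kappa_i=\max_{j}\frac{m_iw_{i,j}}{d_id_j},\qquad \kappa=\max_i\kappa_i .
$$
Note that $\kappa_i$ is a maximum over the lines at node $i$, and not a sum.

**Problem 3.2.** Given $\mathbf M$, $\mathbf D$ and $\mathbf L$, decide whether $\mathbf q$ determines $\mathbf x$, and how sensitive the reconstruction is. If only one node is disturbed, decide whether it has the largest variance.

A trajectory sampled arbitrarily fast would reveal $b_i$ through its quadratic variation. Problem 3.2 uses only the invariant distribution of each $\omega_i$ separately, which is what slow and unsynchronized measurements provide.

Variances at different nodes are directly comparable when the machines are equal. For the second part of the problem we therefore use the following assumption.

**Assumption 3.3.** The machines are identical: $\mathbf M=\eta\mathbf I$ and $\mathbf D=d\mathbf I$.

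In this case $\mathbf P=2\eta d\,\mathbf N$ and $\kappa=\gamma\eta/d^2$, where $\gamma$ is the largest line weight. The formulas of Wu et al. then take the following form.

**Theorem 3.4** ([12, Theorem 4.2]). *Let Assumption 3.3 hold, and write $\gamma^{-1}\mathbf L=\mathbf U\operatorname{diag}(\lambda_k)\mathbf U^\top$ with $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and an orthogonal matrix $\mathbf U=(u_{i,k})$ with columns $\mathbf u_k$. Define*
$$
\varphi(\lambda,\mu)=\frac{2(\lambda+\mu)}{\kappa(\lambda-\mu)^2+2(\lambda+\mu)},\qquad\varphi(0,0)=1 .
$$
*If only node $j$ is disturbed, the asymptotic variance of $\mathbf U^\top\boldsymbol\omega$ is $b_j^2/(2\eta d)$ times the matrix $\boldsymbol\Phi_j=\big(\varphi(\lambda_k,\lambda_l)u_{j,k}u_{j,l}\big)_{k,l}$. In particular, $\boldsymbol\Phi_j\succeq\mathbf 0$ and*
$$
p_{i,j}=\sum_{k,l}\varphi(\lambda_k,\lambda_l)\,u_{i,k}u_{j,k}\,u_{i,l}u_{j,l}. \tag{3.3}
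$$

Three consequences of (3.3) will be needed. First, every column of $\mathbf P$ sums to one. Second, if the eigenvalues are simple, then
$$
\lim_{d\to0}p_{i,j}=\sum_ku_{i,k}^2u_{j,k}^2 . \tag{3.4}
$$
Third, for the complete graph with identical lines [12, Section 4.1],
$$
\mathbf P=\mathbf I-\frac{2\kappa}{2+\kappa n}\Big(\mathbf I-\frac1n\mathbf 1\mathbf 1^\top\Big). \tag{3.5}
$$

## 4. Main results

All proofs are deferred to Section 5. The first theorem requires no relation between the inertia, the damping and the line weights.

**Theorem 4.1.** *Consider the system (3.1) with Assumption 3.1. For every $\mathbf z\in\mathbb R^n$,*
$$
\mathbf z^\top\mathbf P\mathbf z\ \ge\ \|\mathbf P\mathbf z\|^2+\sum_{i}\frac{(\mathbf z-\mathbf P\mathbf z)_i^2}{\kappa_i}. \tag{4.1}
$$
*Consequently,*
$$
\operatorname{diag}\Big(\frac1{1+\kappa_i}\Big)\preceq\mathbf P\preceq\mathbf I , \tag{4.2}
$$
*and the condition number of $\mathbf P$ is at most $1+\kappa$.*

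**Proposition 4.2.** *Fix a connected graph with $n\ge2$ nodes and a number $\kappa>0$. Among the systems on this graph with identical machines and coupling number $\kappa$, the supremum of the condition number of $\mathbf P$ equals $1+\kappa$. It is attained if $n=2$.*

For identical machines, a weaker bound is implicit in the spectral formulas of [2, 12]. Indeed, (3.3) gives
$$
\mathbf z^\top\mathbf P\mathbf z=\sum_{k,l}\varphi(\lambda_k,\lambda_l)\big(\mathbf u_k^\top\operatorname{diag}(z_i)\mathbf u_l\big)^2\ge\frac{\|\mathbf z\|^2}{1+\kappa\lambda_n/2}.
$$
With identical lines, $\lambda_n$ exceeds the maximum degree, so this bound deteriorates as lines are added. Theorem 4.1 replaces $\lambda_n$ by $2$, its value for a single line. It also covers heterogeneous systems, which do not decouple into modes.

The first part of Problem 3.2 is answered by the next corollary. Measurements are needed only at the nodes that may be disturbed.

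**Corollary 4.3.** *Let $\mathcal C\subseteq\mathcal V$ contain all the disturbed nodes. Let $\mathbf N_{\mathcal C}$ be the corresponding principal submatrix, and put $\kappa_{\mathcal C}=\max_{i\in\mathcal C}\kappa_i$ and $\|\mathbf x\|_*^2=\sum_{i\in\mathcal C}x_i^2/s_i$. Then $\mathbf N_{\mathcal C}$ is invertible. For estimates $\hat q_i$, $i\in\mathcal C$, the reconstruction $\hat{\mathbf x}=\mathbf N_{\mathcal C}^{-1}\hat{\mathbf q}$ has the following properties.*

*(i) If $|\hat q_i-q_i|\le\varepsilon q_i$ for all $i\in\mathcal C$, then $\|\hat{\mathbf x}-\mathbf x\|_*\le(1+\kappa_{\mathcal C})\,\varepsilon\,\|\mathbf x\|_*$.*

*(ii) If each $\hat q_i$ is the mean square of $\nu$ independent samples from the invariant distribution of $\omega_i$, with arbitrary dependence between different nodes, then*
$$\mathbb E\|\hat{\mathbf x}-\mathbf x\|_*^2\le\frac{2(1+\kappa_{\mathcal C})^2}{\nu}\|\mathbf x\|_*^2 .$$

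Thus the number of samples per node that ensures a given relative accuracy does not grow with the network. A single source can be found without inverting a matrix.

**Corollary 4.4.** *If node $j$ is the only disturbed node, then for every $i\ne j$,*
$$
\frac{q_i}{\sqrt{N_{i,i}}}\le\frac{\kappa}{2+\kappa}\cdot\frac{q_j}{\sqrt{N_{j,j}}}.
$$
*Equality holds for two identical machines.*

The division by $\sqrt{N_{i,i}}$ cannot be omitted, even for identical machines. Consider the path with three nodes and weights $w_{1,2}=8$, $w_{2,3}=5$. Its Laplacian matrix has the eigenvalues $0,6,20$, with eigenvectors $(1,1,1)$, $(4,1,-5)$, $(2,-3,1)$. By (3.4),
$$
\lim_{d\to0}\,(p_{1,1},\,p_{2,1},\,p_{3,1})=\tfrac1{441}(149,\,134,\,158).
$$
For weak damping, a disturbance at one end therefore produces the largest variance at the other end.

To measure this effect under Assumption 3.3, define the *amplification*
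$$
\rho=\max_{i,j}\frac{p_{i,j}}{p_{j,j}}\ \ge1 .
$$
It is the largest value of $q_i/q_j$ that a disturbance at a single node $j$ can produce.

**Theorem 4.5.** *Under Assumption 3.3, for every connected graph and all line weights,*
$$
\rho\le\min\Big\{\frac{1+\sqrt{n-1}}2,\ 2+4\kappa^{1/4}\Big\}. \tag{4.3}
$$
*Moreover, $p_{i,j}\le\frac{\kappa}{2\sqrt{1+\kappa}}\,p_{j,j}$ for $i\neq j$. In particular, if $\kappa<2+2\sqrt2$, a single disturbed node has strictly the largest variance.*

Both terms in (4.3) have the correct order. This is shown by modifying the two families of graphs studied in [12].

### 4.1. Complete graphs

With identical machines and lines, (3.5) gives $p_{i,j}/p_{j,j}\le2/(n^2-2n+2)$ for $i\ne j$ and every damping. This strong localization does not survive small changes of the weights uniformly in the damping.

**Proposition 4.6.** *For every $n\ge3$ and $\varepsilon\in(0,1)$, there are weights in $(1-\varepsilon,1+\varepsilon)$ on the complete graph with $n$ nodes such that, under Assumption 3.3,*
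$$
\lim_{d\to0}\rho\ \ge\ \frac{n-1}{2n}\sqrt{n-2}.
$$

### 4.2. Broom graphs

Large amplification also occurs with identical lines.

**Proposition 4.7.** *Consider the broom graph $\mathcal B(\Delta,\ell)$ with identical machines and identical line weights. Let $\Delta\ge8$, $\ell\ge\Delta^4$ and $\kappa\ge\Delta^8$. If node $1$ is the only disturbed node, then*
$$q_0\ge(\Delta/45)^2\,q_1 .$$

The reason is that the long path carries most of the fluctuations away from node $1$, which keeps a fraction of order $\Delta^{-4}$. A fraction of order $\Delta^{-2}$ enters the highest mode, which is concentrated at the root and cannot travel along the path. The constant $45$ has not been optimized.

### 4.3. Summary of the findings

**Corollary 4.8.** *Let $\rho^*(n,\kappa)$ be the supremum of $\rho$ over all connected systems with $n\ge2$ identical machines and coupling number $\kappa$. There is an absolute constant $c>0$ such that*
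$$
c\big(1+\min\{n^{1/2},\kappa^{1/4}\}\big)\le\rho^*(n,\kappa)\le4\big(1+\min\{n^{1/2},\kappa^{1/4}\}\big),
$$
*and the lower bound holds already for trees with identical lines. Furthermore, $\sup_\kappa\rho^*(n,\kappa)=\frac12\sqrt n+O(1)$.*

The two parts of Problem 3.2 thus have different answers. The raw variances can point to a wrong node by an unbounded factor as $n$ and $\kappa$ grow. The variances together with the system parameters always determine the disturbances, and at fixed $\kappa$ no change of the topology raises the condition number above $1+\kappa$.

## 5. The Proofs

We start with two lemmas. The first is the reason why no degrees appear in Theorem 4.1.

**Lemma 5.1.** *Let $\Gamma_i=\max_jw_{i,j}/(d_id_j)$. Every skew-symmetric matrix $\mathbf Y=(y_{i,j})\in\mathbb R^{n\times n}$ satisfies*
$$
\sum_i\frac{(\mathbf L\mathbf Y)_{i,i}^2}{d_i\Gamma_i}\le\operatorname{tr}(\mathbf D\mathbf Y^\top\mathbf L\mathbf Y).
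$$

For unit weights, $\mathbf D=\mathbf I$ and $y_{i,j}=z_i-z_j$, this reduces to the classical fact that the Laplacian eigenvalues are at most $n$ [1].

*Proof.* By skew-symmetry and the definition of $\mathbf L$,
$$
(\mathbf L\mathbf Y)_{i,i}=\sum_jw_{i,j}y_{i,j},\qquad
\operatorname{tr}(\mathbf D\mathbf Y^\top\mathbf L\mathbf Y)=\sum_{\{i,j\}\in\mathcal E}w_{i,j}\sum_kd_k(y_{i,k}-y_{j,k})^2 .
$$
We first treat the weights $d_id_j$ on an arbitrary set $\mathcal F$ of lines. Put
$$
f_i(\mathcal F)=\sum_{j:\{i,j\}\in\mathcal F}d_id_jy_{i,j},\qquad
E(\mathcal F)=\sum_{\{i,j\}\in\mathcal F}\sum_kd_id_jd_k(y_{i,k}-y_{j,k})^2 .
$$
We claim that
$$
E(\mathcal F)-\sum_i\frac{f_i(\mathcal F)^2}{d_i}\ge0. \tag{5.1}
$$

Expand the squares $f_i(\mathcal F)^2$. The diagonal terms of $\sum_if_i(\mathcal F)^2/d_i$ add up to
$$\sum_{\{i,j\}\in\mathcal F}d_id_j(d_i+d_j)y_{i,j}^2,$$
which cancels the terms of $E(\mathcal F)$ with $k\in\{i,j\}$. Every remaining term of (5.1) belongs to a set $\{i,j,k\}$ of three distinct nodes and carries the factor $d_id_jd_k$.

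Fix such a set, omit this factor, and write $a_1=y_{i,j}$, $a_2=y_{j,k}$, $a_3=y_{k,i}$. If they lie in $\mathcal F$, the lines $\{i,j\}$, $\{j,k\}$, $\{k,i\}$ contribute $(a_2+a_3)^2$, $(a_1+a_3)^2$, $(a_1+a_2)^2$, respectively. Two lines of $\mathcal F$ meeting at $i$, $j$ or $k$ contribute $2a_1a_3$, $2a_1a_2$ or $2a_2a_3$, respectively. Up to relabelling, the totals are as follows.

| Lines of $\mathcal F$ within $\{i,j,k\}$ | Contribution to (5.1) |
|---|---|
| none | $0$ |
| $\{i,j\}$ | $(a_2+a_3)^2$ |
| $\{i,j\},\{k,i\}$ | $a_2^2+(a_1+a_2+a_3)^2$ |
| all three | $2(a_1+a_2+a_3)^2$ |

All are non-negative, which proves (5.1).

For general weights, let $\mathcal F_t$ be the set of lines with $w_{i,j}>t\,d_id_j$. No line of $\mathcal F_t$ meets node $i$ when $t\ge\Gamma_i$. Hence
$$
(\mathbf L\mathbf Y)_{i,i}=\int_0^{\Gamma_i}f_i(\mathcal F_t)\,\mathrm dt,\qquad
\operatorname{tr}(\mathbf D\mathbf Y^\top\mathbf L\mathbf Y)=\int_0^\infty E(\mathcal F_t)\,\mathrm dt .
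$$
The Cauchy–Schwarz inequality gives $(\mathbf L\mathbf Y)_{i,i}^2\le\Gamma_i\int_0^\infty f_i(\mathcal F_t)^2\,\mathrm dt$. Divide by $d_i\Gamma_i$, sum over $i$ and apply (5.1). $\square$

**Lemma 5.2.** *For fixed $\mathbf M$ and $\mathbf D$, the matrix $\mathbf N$ defined by the integral in (3.2) is a continuous function of the symmetric positive semi-definite matrix $\mathbf L$.*

*Proof.* For $\xi\ne0$, the Hermitian part of $\mathbf H(\mathrm i\xi)^{-1}$ is $\mathbf D$, so $\|\mathbf H(\mathrm i\xi)\|\le1/\min_id_i$. For large $|\xi|$ we also have $\|\mathbf H(\mathrm i\xi)\|\le2/(|\xi|\min_im_i)$, uniformly over bounded sets of matrices $\mathbf L$. The claim follows by dominated convergence. $\square$

*Proof of Theorem 4.1.* Replace $\mathbf L$ by $\mathbf L_\varepsilon=\mathbf L+\varepsilon\mathbf I$ with $\varepsilon>0$, and denote the resulting matrices by $\mathbf N_\varepsilon$ and $\mathbf P_\varepsilon$. The system matrix
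$$
\mathbf A_\varepsilon=\begin{bmatrix}\mathbf 0&\mathbf I\\-\mathbf M^{-1}\mathbf L_\varepsilon&-\mathbf M^{-1}\mathbf D\end{bmatrix}
$$
is Hurwitz, because $\mathbf M$, $\mathbf D$ and $\mathbf L_\varepsilon$ are positive definite.

Let $\mathbf x\in\mathbb R^n$ have entries of arbitrary sign, and put $\mathbf X=\operatorname{diag}(x_i)$. Let $\mathbf Q$ be the unique, symmetric solution of
$$
\mathbf A_\varepsilon\mathbf Q+\mathbf Q\mathbf A_\varepsilon^\top+\begin{bmatrix}\mathbf 0&\mathbf 0\\\mathbf 0&\mathbf M^{-1}\mathbf X\mathbf M^{-1}\end{bmatrix}=\mathbf 0,\qquad
\mathbf Q=\begin{bmatrix}\mathbf G&\mathbf Y\\\mathbf Y^\top&\mathbf R\end{bmatrix}.
$$
By linearity, the diagonal of $\mathbf R$ is $\mathbf q=\mathbf N_\varepsilon\mathbf x$. As in [9, 2, 12], we split the equation into blocks:
$$\mathbf Y+\mathbf Y^\top=\mathbf 0, \tag{5.2}$$
$$\mathbf M\mathbf R=\mathbf L_\varepsilon\mathbf G+\mathbf D\mathbf Y^\top, \tag{5.3}$$
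$$(\mathbf L_\varepsilon\mathbf Y+\mathbf D\mathbf R)\mathbf M+\mathbf M(\mathbf L_\varepsilon\mathbf Y+\mathbf D\mathbf R)^\top=\mathbf X. \tag{5.4}$$
By (5.2), $y_{i,i}=0$, so the diagonal of (5.4) reads
$$
(\mathbf L\mathbf Y)_{i,i}=\frac{x_i-s_iq_i}{2m_i}. \tag{5.5}
$$

Multiply (5.4) by $\mathbf R$, take the trace, and use (5.3) in the term that contains $\mathbf Y$:
$$
\begin{aligned}
\tfrac12\mathbf x^\top\mathbf q&=\operatorname{tr}(\mathbf D\mathbf R\mathbf M\mathbf R)+\operatorname{tr}(\mathbf L_\varepsilon\mathbf Y\mathbf M\mathbf R)\\
&=\operatorname{tr}(\mathbf D\mathbf R\mathbf M\mathbf R)+\operatorname{tr}(\mathbf L_\varepsilon\mathbf Y\mathbf L_\varepsilon\mathbf G)+\operatorname{tr}(\mathbf D\mathbf Y^\top\mathbf L_\varepsilon\mathbf Y).
\end{aligned}
$$
The first trace equals $\sum_{i,j}d_im_jr_{i,j}^2$, which is at least $\frac12\sum_is_iq_i^2$. The second vanishes, since $\mathbf L_\varepsilon\mathbf Y\mathbf L_\varepsilon$ is skew-symmetric and $\mathbf G$ is symmetric. The third is at least $\operatorname{tr}(\mathbf D\mathbf Y^\top\mathbf L\mathbf Y)$. Lemma 5.1, (5.5) and $\kappa_i=m_i\Gamma_i$ now yield
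$$
\mathbf x^\top\mathbf q\ge\sum_is_iq_i^2+\sum_i\frac{(x_i-s_iq_i)^2}{s_i\kappa_i}.
$$
Take $\mathbf x=\mathbf S^{1/2}\mathbf z$, so that $\mathbf S^{1/2}\mathbf q=\mathbf P_\varepsilon\mathbf z$. This gives (4.1) for $\mathbf P_\varepsilon$, and Lemma 5.2 allows us to let $\varepsilon\to0$.

For real $a$ and $z$ we have $a^2+(z-a)^2/\kappa_i\ge z^2/(1+\kappa_i)$. So (4.1) implies the lower bound in (4.2). It also implies $\mathbf P^2\preceq\mathbf P$, and hence $\mathbf P\preceq\mathbf I$. $\square$

*Proof of Proposition 4.2.* For $n=2$, the matrix (3.5) has the eigenvalues $1$ and $1/(1+\kappa)$. In a general graph, give one line the weight $\gamma=\kappa d^2/\eta$ and let all other weights tend to zero. By Lemma 5.2, $\mathbf P$ tends to the direct sum of the two-node matrix and an identity matrix. Its condition number thus tends to $1+\kappa$, the upper bound of Theorem 4.1. $\square$

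*Proof of Corollary 4.3.* Restrict all vectors and matrices to $\mathcal C$. By (4.2), the spectrum of $\mathbf P_{\mathcal C}$ lies in $[1/(1+\kappa_{\mathcal C}),1]$. Since $\mathbf S^{1/2}\mathbf q=\mathbf P_{\mathcal C}\mathbf S^{-1/2}\mathbf x$, and likewise for the estimates,
$$
\|\hat{\mathbf x}-\mathbf x\|_*^2\le(1+\kappa_{\mathcal C})^2\sum_{i\in\mathcal C}s_i(\hat q_i-q_i)^2,\qquad \sum_{i\in\mathcal C}s_iq_i^2\le\|\mathbf x\|_*^2 .
$$
This gives (i). For (ii), the samples are centered Gaussian variables, so $\mathbb E(\hat q_i-q_i)^2=2q_i^2/\nu$. $\square$

*Proof of Corollary 4.4.* The ratio of $q_i/\sqrt{N_{i,i}}$ to $q_j/\sqrt{N_{j,j}}$ is $r=p_{i,j}/\sqrt{p_{i,i}p_{j,j}}$. The two vectors $\mathbf z_\pm=\mathbf e_i/\sqrt{p_{i,i}}\pm\mathbf e_j/\sqrt{p_{j,j}}$ have the same norm, and $\mathbf z_\pm^\top\mathbf P\mathbf z_\pm=2(1\pm r)$. By (4.2), $1+r\le(1+\kappa)(1-r)$, that is, $r\le\kappa/(2+\kappa)$. Equality for two identical machines follows from (3.5). $\square$

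*Proof of Theorem 4.5.* Fix $i\ne j$ and let $\mathbf p=\mathbf P\mathbf e_j$. We have $\mathbf 1^\top\mathbf p=1$. By (4.1), $\|\mathbf p\|^2\le p_{j,j}$, or equivalently $\|\mathbf p-\frac12\mathbf e_j\|\le\frac12$.

*The bound in terms of $n$.* Put $r=\frac12(1+\sqrt{n-1})$, $\tau=1/\sqrt{n-1}$ and $\mathbf z=\mathbf e_i-r\mathbf e_j+\tau\mathbf 1$. Since $4r\tau=2+2\tau$,
$$\|\mathbf z\|^2=2+2\tau+(r-\tau)^2=(r+\tau)^2 .$$
Therefore
$$
p_{i,j}-rp_{j,j}+\tau=\mathbf z^\top\mathbf p\le\tfrac12z_j+\tfrac12\|\mathbf z\|=\tau ,
$$
so $p_{i,j}\le rp_{j,j}$.

*The bound in terms of $\kappa^{1/4}$.* The numbers $a_k=u_{j,k}^2$ sum to one. With $\bar\lambda=\sum_ka_k\lambda_k=\sum_lw_{j,l}/\gamma$, we have
$$
\sum_ka_k(\lambda_k-\bar\lambda)^2=\sum_l(w_{j,l}/\gamma)^2\le\bar\lambda .
$$
Since $(\sqrt{\lambda_k}-\sqrt{\bar\lambda})^2\le(\lambda_k-\bar\lambda)^2/\bar\lambda$, Chebyshev's inequality shows that the indices with $|\sqrt{\lambda_k}-\sqrt{\bar\lambda}|\le2$ carry a total weight of at least $3/4$.

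For $\xi,\zeta\ge0$, the inequalities $\xi^2+\zeta^2\le(\xi+\zeta)^2\le2(\xi^2+\zeta^2)$ give
$$
\frac1{1+\kappa(\xi-\zeta)^2}\le\varphi(\xi^2,\zeta^2)\le\frac1{1+\kappa(\xi-\zeta)^2/2}. \tag{5.6}
$$
Divide $[\sqrt{\bar\lambda}-2,\sqrt{\bar\lambda}+2]$ into $\lceil4\sqrt\kappa\rceil$ equal cells. If $\sqrt{\lambda_k}$ and $\sqrt{\lambda_l}$ lie in the same cell, then $\varphi(\lambda_k,\lambda_l)\ge\frac12$. The Cauchy–Schwarz inequality over the cells yields
$$
p_{j,j}=\sum_{k,l}a_ka_l\varphi(\lambda_k,\lambda_l)\ge\frac{9}{32(1+4\sqrt\kappa)} .
$$
As $p_{i,j}^2\le p_{j,j}$, we obtain $p_{i,j}/p_{j,j}\le p_{j,j}^{-1/2}\le2+4\kappa^{1/4}$.

*The last assertion.* Put $\sigma=\sum_{l\ne j}p_{l,j}^2$. For $\mathbf z=\mathbf e_j$, inequality (4.1) becomes
$$(1+\kappa)\sigma\le(1-p_{j,j})\big((1+\kappa)p_{j,j}-1\big).$$
With $t=1/p_{j,j}$, it follows that
$$
\frac{p_{i,j}^2}{p_{j,j}^2}\le\frac{(t-1)(1+\kappa-t)}{1+\kappa}\le\frac{\kappa^2}{4(1+\kappa)} .
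$$
The right-hand side is less than one exactly when $\kappa<2+2\sqrt2$. $\square$

*Proof of Proposition 4.6.* We choose the eigenvectors first. Put
$$c=1-\frac1n,\qquad \sigma=\sqrt{n-2},\qquad \beta=\frac1{n-1}=\frac1{1+\sigma^2},\qquad t=\frac1{1+\sigma}.$$
The unit vectors $\mathbf f=(\mathbf e_1-\mathbf 1/n)/\sqrt c$ and $\mathbf g=(\mathbf e_2-\mathbf 1/n)/\sqrt c$ have the inner product $-\beta$. So $\mathbf g=-\beta\mathbf f+\sqrt{1-\beta^2}\,\mathbf h$ for a unit vector $\mathbf h$ orthogonal to $\mathbf f$ and $\mathbf 1$.

Let $\mathbf u_1=\mathbf 1/\sqrt n$ and $\mathbf u_2=\sqrt t\,\mathbf f-\sqrt{1-t}\,\mathbf h$. Then
$$
u_{1,2}^2=ct,\qquad u_{2,2}^2=c\big(\beta\sqrt t+\sqrt{1-\beta^2}\sqrt{1-t}\big)^2\ge c(1-t),
$$
because $\sqrt{1-\beta^2}\ge1-\beta^2$ and $\sqrt t\ge t\ge\beta$. The component of $\mathbf e_1$ orthogonal to $\mathbf u_1$ and $\mathbf u_2$ has the squared norm $c(1-t)$. We can therefore complete the orthonormal basis so that $u_{1,k}^2=c(1-t)/\sigma^2$ for $k=3,\dots,n$.

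For $\tau>0$, define
$$
\mathbf L=n\mathbf I-\mathbf 1\mathbf 1^\top+\tau\sum_{k=2}^nk\,\mathbf u_k\mathbf u_k^\top .
$$
This matrix is symmetric, satisfies $\mathbf L\mathbf 1=\mathbf 0$, and has the eigenvectors $\mathbf u_k$ with distinct eigenvalues. For small $\tau$, it is the Laplacian matrix of a complete graph with weights in $(1-\varepsilon,1+\varepsilon)$.

Using (3.4), $1-t=\sigma t$ and $1/n=c\beta$, we find
$$
\lim_{d\to0}p_{1,1}=c^2(\beta^2+2t^2),\qquad\lim_{d\to0}p_{2,1}\ge c^2\sigma t^2 .
$$
Finally, $(1+\sigma)^2\le2(1+\sigma^2)$ gives $\beta^2/t^2\le2\beta$. The limiting ratio is thus at least $\sigma/(2+2\beta)=\frac{n-1}{2n}\sqrt{n-2}$. $\square$

*Proof of Proposition 4.7.* By (3.3), we may take all weights equal to one, keeping $\kappa$ fixed. The space $\mathcal W$ of vectors that are constant on the leaves is invariant under $\mathbf L$, and we choose the eigenvectors in $\mathcal W$ or in $\mathcal W^\perp$. Those in $\mathcal W^\perp$ have the eigenvalue $1$ and vanish at nodes $0$ and $1$. They do not contribute to $p_{0,1}$ or $p_{1,1}$ and are omitted from now on. Write $a_k=u_{1,k}^2$.

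*Step 1: the eigenvalues.* The compression $\mathbf L'$ of $\mathbf L$ to $\mathcal W\cap\mathbf e_0^\perp$ is the direct sum of the scalar $1$ and the $\ell\times\ell$ tridiagonal matrix $\mathbf J$ with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. Its eigenvalues are $2-2\cos\theta$ with
$$\theta=\frac\pi3\qquad\text{and}\qquad\theta=\frac{(2r-1)\pi}{2\ell+1},\quad r=1,\dots,\ell .$$
Note that $2\pi/(2\ell+1)>2/\ell$. By interlacing, every eigenvalue of $\mathbf L$ on $\mathcal W$ other than $\lambda_n$ has the form $\lambda_k=2-2\cos\theta_k$ with $0\le\theta_k\le\pi-2/\ell$. Moreover, an interval of length $2/\ell$ contains at most two angles of $\mathbf L'$, and hence at most three of the $\theta_k$, counted with multiplicity.

*Step 2: the highest mode.* We have $\lambda_n\ge\mathbf e_0^\top\mathbf L\mathbf e_0=\Delta$. Deleting the line $\{0,1\}$ changes $\mathbf L$ by a matrix of norm $2$. It leaves a star with largest eigenvalue $\Delta$ and a path with eigenvalues below $4$. Hence $\lambda_n\le\Delta+2$.

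Write $\mathbf u_n=u_{0,n}\mathbf e_0+\mathbf u'$. The eigenvalue equation gives
$$(\lambda_n\mathbf I-\mathbf L')\mathbf u'=u_{0,n}(\mathbf L-\Delta\mathbf I)\mathbf e_0 .$$
Thus $\|\mathbf u'\|\le|u_{0,n}|\sqrt\Delta/(\Delta-4)\le|u_{0,n}|$, and so $u_{0,n}^2\ge\frac12$. The same equation gives
$$
\frac{|u_{1,n}|}{|u_{0,n}|}=\big[(\lambda_n\mathbf I-\mathbf J)^{-1}\big]_{1,1}\in\Big[\frac1{\Delta+2},\frac1{\Delta-4}\Big].
$$
Since $\Delta\ge8$, we conclude that
$$
a_n\le\frac4{\Delta^2},\qquad|u_{0,n}u_{1,n}|\ge\frac2{5\Delta}. \tag{5.7}
$$

*Step 3: the other modes.* Let $k\ne n$, $\theta=\theta_k$ and $y_r=u_{r,k}$. The eigenvalue equations at the nodes $1,\dots,\ell$ give $y_r=A\cos((\ell-r+\frac12)\theta)$ for $r=0,\dots,\ell$ and some constant $A$. Hence
$$
1\ge\sum_{r=1}^\ell y_r^2=A^2\Big(\frac\ell2+\frac{\sin2\ell\theta}{4\sin\theta}\Big)\ge\frac{A^2\ell}4 .
$$
For the last inequality, the quotient is non-negative if $\theta\le\pi/(2\ell)$, being read as a limit at $\theta=0$. Otherwise $\sin\theta\ge1/\ell$ by Step 1. In particular, $a_k=y_1^2\le A^2\le4/\ell$.

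If $\theta>\pi/2$, then $2<\lambda_k<4$, and the equations at the root and the leaves give
$$y_1=\Big(\Delta-\lambda_k+\frac{\Delta-1}{\lambda_k-1}\Big)y_0 .$$
So $|y_0|\le|y_1|/6$, and
$$
\tfrac{25}{36}y_1^2\le y_0^2+y_1^2-2y_0y_1\cos\theta=A^2\sin^2\theta\le\frac8\ell\cos\frac\theta2 .
$$
If $\theta\le\pi/2$, then $\cos(\theta/2)>1/3$. In both cases,
$$a_k\le\frac{12}{\ell}\cos\frac{\theta_k}2 .$$

Put $\xi_k=\sqrt{\lambda_k}=2\sin(\theta_k/2)$. We claim that every interval $I$ satisfies
$$
\sum_{k\ne n:\ \xi_k\in I}a_k\le\frac{36}\ell+18|I|. \tag{5.8}
$$
To see this, cut the interval of angles $\theta\in[0,\pi]$ with $2\sin(\theta/2)\in I$ into consecutive pieces of length $2/\ell$, starting from the left; the last piece may be shorter. A piece with left endpoint $\theta'$ contributes at most $36\cos(\theta'/2)/\ell$. For the first piece this is at most $36/\ell$. For every later piece it is at most $18$ times the integral of $\cos(\theta/2)$ over the preceding piece. These integrals sum to at most $|I|$, which proves (5.8).

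*Step 4: the variance at the source.* The superlevel sets of $F(\xi)=1/(1+\kappa\xi^2/2)$ are intervals. Integrating (5.8) over the levels in $(0,1)$ and using (5.6), we obtain for each $k\ne n$
$$
\sum_{l\ne n}a_l\varphi(\lambda_k,\lambda_l)\le\frac{36}\ell+18\int_{\mathbb R}F(\xi)\,\mathrm d\xi=\frac{36}\ell+18\pi\sqrt{\frac2\kappa}\le\frac{121}{\Delta^4}.
$$
The triangle inequality for the seminorm defined by $\boldsymbol\Phi_1\succeq\mathbf 0$, together with (5.7), gives
$$
\sqrt{p_{1,1}}\le a_n+\Big(\sum_{k,l\ne n}a_ka_l\varphi(\lambda_k,\lambda_l)\Big)^{1/2}\le\frac{15}{\Delta^2}.
$$

*Step 5: the variance at the root.* For $k\ne n$, (5.6) gives
$$\varphi(\lambda_n,\lambda_k)\le\frac{2}{\kappa(\sqrt\Delta-2)^2}\le\frac3\kappa\le\frac1{15\Delta}.$$
Apply the Cauchy–Schwarz inequality for $\boldsymbol\Phi_1$ to the vector $(u_{0,k})_k$ and the $n$-th unit vector. Since $\sum_k|u_{0,k}u_{1,k}|\le1$, we get from (5.7)
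$$
\sqrt{p_{0,1}}\ge\Big|\sum_k\varphi(\lambda_n,\lambda_k)u_{0,k}u_{1,k}\Big|\ge\frac2{5\Delta}-\frac1{15\Delta}=\frac1{3\Delta}.
$$
Hence $q_0/q_1=p_{0,1}/p_{1,1}\ge(\Delta/45)^2$. $\square$

*Proof of Corollary 4.8.* The upper bound follows from (4.3). For the lower bound, let $\mu=\min\{n^{1/2},\kappa^{1/4}\}$ and $\Delta=\lfloor\sqrt{\mu/2}\rfloor$.

If $\Delta<8$, then $\mu<128$, and every tree has $\rho\ge1\ge\mu/128$. If $\Delta\ge8$, then $\Delta^4\le n/4$, $\Delta^8\le\kappa$ and $\Delta^2\ge\mu/3$. So Proposition 4.7 applies to $\mathcal B(\Delta,n-\Delta)$ and gives $\rho\ge\mu/6075$. Together with $\rho\ge1$, this proves the lower bound.

The last statement follows from (4.3) and Proposition 4.6. $\square$

## 6. Conclusions

For the linearized lossless power system with independent Brownian disturbances and known positive inertias, damping coefficients and line weights, the nodal frequency variances determine the disturbance strengths. The normalized problem has a condition number of at most $1+\kappa$ in every connected graph, and this bound is sharp. For identical machines, the largest variance identifies a single source when $\kappa<2+2\sqrt2$. In general, the variance at another node can exceed that at the source by a factor of order $\min\{n^{1/2},\kappa^{1/4}\}$.

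The value $2+2\sqrt2$ is only shown to be sufficient, and the exact threshold remains to be found. Lossy lines and correlated disturbances are not covered by these results.
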